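# QUASIRANDOM SYMMETRY AND DEPTH SEPARATION FOR NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

This note shows that a form of Daniely's depth separation theorem holds for functions invariant under any compact connected semisimple Lie group, acting orthogonally without fixed vectors. The bound on the width depends on the group only through its quasirandomness, and does not depend on the representation. We treat $L_4$ functions on the sphere and $L_2$ functions in Gaussian space.[^1]

[^1]: The weights and activations are arbitrary, provided that each neuron is square integrable.

## 1. Daniely's theorem for a general group

Daniely [5] proved that a function $F(x,y)=f(\langle x,y\rangle)$ on $\mathbf S^{d-1}\times\mathbf S^{d-1}$ is hard to approximate by depth 2 networks with exponentially bounded weights, unless it is close to a polynomial of low degree. De la Salle [6] removed the bound on the weights. He used that these $F$ are exactly the $\mathrm{SO}(d)$-invariant functions, and that the spaces of spherical harmonics have large dimension. He also noted the resemblance with Gowers's quasirandom groups [9], and left its significance open. We ask: *does invariance under a quasirandom group, by itself, force depth 2 networks to be wide?*

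Let $\Gamma$ be a compact connected semisimple Lie group. Let $Q$ be the smallest dimension of a nontrivial complex representation of its Lie algebra. For example, $Q=k$ for $\mathrm{SO}(k)$ and $\mathrm{SU}(k)$ when $k\ge7$. We fix two actions of $\Gamma$:

- a continuous orthogonal representation on a euclidean space $V\neq 0$ with no nonzero fixed vector, so that $d:=\dim V\ge Q$;
- a continuous action on a compact metric space $Y$, preserving a probability measure. The case where $Y$ is a point is already of interest.

Let $X$ be either the unit sphere $\mathbf S$ of $V$ with its uniform probability measure, or $V$ with its standard Gaussian measure. Functions may be complex valued. We call $F\in L_2(X\times Y)$ *invariant* if $F(gx,gy)=F(x,y)$ for every $g\in\Gamma$. A *network of width* $r\geq 1$ is a function
$$G(x,y)=\sum_{j=1}^r g_j(\langle x,a_j\rangle,y),\qquad a_j\in\mathbf S,$$
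with each term in $L_2(X\times Y)$. This includes the usual depth 2 networks with square integrable neurons.

Let $P_l$ be the orthogonal projection, in the variable $x$, on the spherical harmonics or the Hermite polynomials of degree $l$. Put
$$A_n(F)^2=\sum_{l\ge n}\|P_lF\|_2^2 .$$
Thus $A_n(F)$ is the distance from $F$ to the functions that are polynomial of degree $<n$ in $x$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Theorem 1.1.** *Let $X$ be the sphere. For every invariant $F\in L_4(X\times Y)$, every network $G$ of width $r$ and every $n\ge1$,*
$$\|F-G\|_2^2\ \ge\ A_n(F)^2-\sqrt r\,\Big(\frac{Cn}{Q}\Big)^{cn}\|F\|_4^2 .$$

**Theorem 1.2.** *Let $X$ be the Gaussian space. For every invariant $F\in L_2(X\times Y)$ and every network $G$ of width $r$,*
$$\|F-G\|_2^2\ \ge\ \sum_{n\ge1}\|P_nF\|_2^2\,\max\Big(0,\ 1-12\,r\binom{Q+n}{n}^{-c}\Big).$$

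As a consequence, any nonconstant invariant polynomial of bounded degree can play the role of the inner product.

**Corollary 1.3.** *Let $p$ be a real invariant polynomial of degree $\le k$, with mean $0$ and variance $1$ on $\mathbf S$, and let $F=\exp(2i\sqrt Q\,p)$. Every network $G$ of width $r$ on $\mathbf S$ satisfies*
$$\|F-G\|_2^2\ge \tfrac18\,9^{-k}-C\sqrt r\,e^{-cQ}.$$
*For fixed $k$, the real and imaginary parts of $F$ are uniformly $\varepsilon$-close to depth 3 ReLU networks whose width and weights are polynomial in $d/\varepsilon$.*

When $k$ is fixed and $d$ is polynomial in $Q$, this separation is exponential in $Q$. The next result shows that $Q$ is the right parameter: Theorem 1.2 is sharp for every $\Gamma$, up to the value of $c$.

**Proposition 1.4.** *Every $\Gamma$ as above has a representation $V$ without fixed vectors with the following property. For every even $n\geq2$ there is a nonzero invariant function $F=P_nF$ on the Gaussian space $V$ which is a network of width at most $\binom{Q+n-1}{n}^2$.*

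Some comments are in order.

- The theorems apply, for instance, to functions of the eigenvalues of a traceless symmetric matrix, to functions of the singular values of a rectangular matrix, and to rotation invariant functions of a cloud of points.
- Connectedness is needed. For $k\ge6$, the alternating group on $k$ letters has no nontrivial representation of dimension $<k-1$. Yet it permutes the vertices $a_j$ of a regular simplex, and so preserves the network $\sum_{j\le k} h(\langle x,a_j\rangle)$. This network has width $k$, even when $h$ is a Hermite polynomial of huge degree.
- Daniely's setting is $\Gamma=\mathrm{SO}(d)$, $V=\mathbf R^d$, $Y=\mathbf S^{d-1}$. There the bound of [6] is better than Theorem 1.1, which needs $F\in L_4$ and gives nothing beyond width $e^{cQ}$. We do not know whether the full strength of Theorem 1.2 holds on the sphere.
- The earlier separations known to us concern particular families of targets. Radial functions were treated by Eldan and Shamir [7], and for the Gaussian measure with bounded weights in [3]. According to [15], this last restriction has since been removed. See [12, 14, 15] for specially constructed nonradial targets. We know of no earlier lower bound for the invariants of a general representation.

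The proof in [6] views $F$ as an operator between functions of $x$ and functions of $y$. This is of no use when $Y$ is a point. Moreover, the spaces $P_lL_2(X)$ are now usually reducible under $\Gamma$, and they contain the trivial representation. We find the large representations elsewhere: we differentiate $n$ times and let $\Gamma$ act on a random half of the indices.

For $I\subset\{1,\dots,n\}$, let $\pi_I$ be the representation on $V_{\mathbf C}^{\otimes n}$ in which $\Gamma$ acts on the factors indexed by $I$ and fixes the others.

**Proposition 1.5.** *There is $c>0$ such that the following holds for every $n\ge1$. Let $N=\binom{Q+n}{n}^c$, and let $E_I$ be the orthogonal projection on the sum of the irreducible subrepresentations of $\pi_I$ of dimension $\ge N$. Then*
$$2^{-n}\sum_I E_I\ \ge\ \tfrac1{12}\,\mathrm{Id}.$$

This is proved in Section 2. We first deduce the theorems from it.

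### 1.1. Background on linear algebra

We regard an element of a Hilbert tensor product $\mathcal H\otimes\mathcal K$ as a Hilbert–Schmidt operator with values in $\mathcal H$. Part (a) below plays the role of the rank lemma of [6], and part (b) is the multiplicity argument of Sarnak and Xue [13].

**Lemma 1.6.** *Let $M,S\in\mathcal H\otimes\mathcal K$.*

*(a) If $M$ has rank $\le r$, then $|\langle M,S\rangle|\le\sqrt r\,\|M\|_{HS}\|S\|_{op}$.*

*(b) Suppose that $\Gamma$ acts unitarily on $\mathcal H$ and $\mathcal K$, that $S$ is invariant, and that every irreducible subrepresentation of the range of $S$ has dimension $\ge N$. Then $\|S\|_{op}^2\le\|S\|_{HS}^2/N$.*

*Proof.* For (a), let $P$ be the projection on the range of $M$. Then $\langle M,S\rangle=\langle M,PS\rangle$ and $\|PS\|_{HS}\le\sqrt r\|S\|_{op}$. For (b), assume $S\ne0$. The operator $SS^*$ commutes with $\Gamma$, so its largest eigenvalue has multiplicity at least $N$. □

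The matrices to which we apply this are matrices of partial derivatives. Their use against sums of powers of linear forms goes back to Sylvester; see also [11], and [15] for a recent use against networks.

Let $h_l$ be the orthonormal polynomials for the law of $\langle x,a\rangle$, where $a\in\mathbf S$. They are Gegenbauer or Hermite polynomials. In both cases $P_l$ sends a function of $\langle x,a\rangle$ to a multiple of $h_l(\langle x,a\rangle)$; for the sphere, see [6, Proposition 2.1]. So a network $G$ satisfies
$$P_lG(x,y)=\sum_{j=1}^r h_l(\langle x,a_j\rangle)\,b_{j,l}(y),\qquad b_{j,l}\in L_2(Y).\tag{1}$$
We write $G^\Gamma$ for the average of $G$ over $\Gamma$, and similarly for tensors.

### 1.2. Proof of Theorem 1.2

Fix $n\ge1$. The map $h_n(\langle\cdot,a\rangle)\mapsto a^{\otimes n}$ extends to an equivariant isometry from $P_nL_2(X)$ onto the symmetric tensors in $V_{\mathbf C}^{\otimes n}$. Under it, $P_nF$ becomes an invariant element $T$ of $V_{\mathbf C}^{\otimes n}\otimes L_2(Y)$. By (1), $P_nG$ becomes $M=\sum_j a_j^{\otimes n}\otimes b_{j,n}$.

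Fix $I$. Let $\mathcal H$ be the product of the factors indexed by $I$, and let $\mathcal K$ be the product of the other factors and of $L_2(Y)$. Then $M$ has rank $\le r$. Since $E_I$ commutes with the diagonal action, $S=E_IM^\Gamma$ is invariant. Lemma 1.6 gives
$$\|S\|^2=\langle M^\Gamma,S\rangle=\langle M,S\rangle\le\sqrt{r/N}\,\|M\|\,\|S\|.$$
Hence $\|E_IM^\Gamma\|^2\le (r/N)\|M\|^2$. Averaging over $I$ and using Proposition 1.5, we get $\|M^\Gamma\|\le\theta\|M\|$ with $\theta^2=12r/N$. As $T$ is invariant,
$$\|T-M\|^2\ge\|T\|^2-2\theta\|T\|\|M\|+\|M\|^2\ge(1-\theta^2)\|T\|^2 .$$
The theorem follows by summing over $n$. □

### 1.3. Proof of Theorem 1.1

On the sphere, $h_n(\langle\cdot,a\rangle)$ corresponds to the traceless part of $a^{\otimes n}$, which has large rank. We recover rank one by differentiating along isotropic tangent directions.

The theorem is trivial for $Q<16$ once $C\geq16$, so we assume $d\ge16$. Fix $n$. For $x\in\mathbf S$, let $\mathcal T_x$ be the space of traceless symmetric tensors in $(x^\perp_{\mathbf C})^{\otimes n}$. It is a copy of the spherical harmonics of degree $n$ in $d-1$ variables, so it is irreducible under $\mathrm{SO}(x^\perp)$.

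For a polynomial $f$ on $V$, let $Df(x)$ be the orthogonal projection on $\mathcal T_x$ of the tensor of $n$-th derivatives of $f$ at $x$. Let $\Delta$ be the nonnegative Laplacian of $\mathbf S$, with eigenvalues $\lambda_l=l(l+d-2)$. The following is proved in Section 3.

**Proposition 1.7.** *$Df$ depends only on the restriction of $f$ to $\mathbf S$. Moreover:*

*(a) $\|Df\|_4\le C^n\|\Delta^{n/2}f\|_4$.*

*(b) $\langle Df,Df'\rangle=\sum_l\delta_l\langle P_lf,P_lf'\rangle$, where $\delta_l\ge(2e)^{-n}\lambda_l^n$ for $l\ge n$.*

We apply $D$ in the variable $x$. The main step is the following estimate, in which $N$ is as in Proposition 1.5.

**Lemma 1.8.** *Let $H$ be a network of width $r$ whose terms are polynomials of bounded degree in $\langle x,a_j\rangle$, with coefficients in $L_2(Y)$. Then*
$$\|DH^\Gamma\|_1\le C^n\sqrt r\,N^{-1/8}\|DH\|_2 .$$

*Proof.* By Proposition 1.5, every tensor $T$ satisfies $|T|\le12\cdot2^{-n}\sum_I|E_IT|$. So it is enough to bound $\|E_IDH^\Gamma\|_1$ for a fixed $I$. Put
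$$\xi=\frac{E_IDH^\Gamma}{|E_IDH^\Gamma|},$$
with $\xi=0$ where the denominator vanishes. Then $|\xi|\le1$, $E_I\xi=\xi$, and $\xi(gx,gy)=g^{\otimes n}\xi(x,y)$. Therefore
$$\|E_IDH^\Gamma\|_1=\langle DH^\Gamma,\xi\rangle=\langle DH,\xi\rangle.\tag{2}$$

*Step 1. Matrices of rank $r$.* Let $m=\lfloor d/8\rfloor$, and let $(e_1,\dots,e_{2m},x)$ be a uniformly random orthonormal family in $V$. Let $W$ be the complex span of the vectors $e_{2j-1}+ie_{2j}$, $j\le m$, and let $p_W$ be the orthogonal projection on $W$. Given $W$, the point $x$ is uniform on $\mathbf S_W=\mathbf S\cap W^\perp$, which is the unit sphere of a space of dimension $d-2m$.

The bilinear extension of the scalar product vanishes on $W$, so $\mathrm{Sym}^nW\subset\mathcal T_x$. On symmetric tensors, $p_W^{\otimes n}$ is the orthogonal projection on $\mathrm{Sym}^nW$. By Schur's lemma, its expectation given $x$ acts on $\mathcal T_x$ as the scalar
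$$\beta=\frac{\dim\mathrm{Sym}^nW}{\dim\mathcal T_x}\ge\frac{\binom{m+n-1}{n}}{\binom{d+n-2}{n}}\ge\Big(\frac m{d-1}\Big)^n\ge16^{-n}.$$

Let $M_W$ and $S_W$ be the restrictions of $p_W^{\otimes n}DH$ and of $\xi$ to $\mathbf S_W\times Y$. We view them in
$$V_{\mathbf C}^{\otimes I}\otimes L_2(\mathbf S_W\times Y;V_{\mathbf C}^{\otimes I^c}).$$
Write $H=\sum_jg_j(\langle x,a_j\rangle,y)$. The inclusion $\mathrm{Sym}^nW\subset\mathcal T_x$ gives
$$M_W(x,y)=\sum_{j=1}^r(\partial_1^ng_j)(\langle x,a_j\rangle,y)\,(p_Wa_j)^{\otimes n},$$
so $M_W$ has rank $\le r$. We also have $\mathbf E\|M_W\|_{HS}^2=\beta\|DH\|_2^2$ and $\mathbf E\langle M_W,S_W\rangle=\beta\langle DH,\xi\rangle$. Lemma 1.6(a) and the Cauchy–Schwarz inequality now give
$$|\langle DH,\xi\rangle|\le4^n\sqrt r\,\|DH\|_2\,\big(\mathbf E\|S_W\|_{op}^2\big)^{1/2}.\tag{3}$$

*Step 2. The norm of $S_W$.* The group does not preserve $\mathbf S_W$, so we compare $\mathbf S_W$ with the whole sphere. This is a crude form of the sampling by random subspheres studied by Klartag and Regev [10].

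View $\xi(x,y)$ as an operator with values in $V_{\mathbf C}^{\otimes I}$, and put
$$R(x)=\int_Y\xi(x,y)\xi(x,y)^*dy,\qquad\varphi(x,x')=\operatorname{Tr}\big(R(x)R(x')\big).$$
Each $R(x)$ is positive with trace at most $1$, so $0\le\varphi\le1$. Let $S$ be defined like $S_W$, but on all of $\mathbf S\times Y$. It satisfies the hypotheses of Lemma 1.6(b), and $\|S\|_{HS}\le1$. Hence
$$\iint_{\mathbf S\times\mathbf S}\varphi^2\le\iint_{\mathbf S\times\mathbf S}\varphi=\operatorname{Tr}\big((SS^*)^2\big)\le\frac1N.$$

Let $\mu_k=c_k(1-t^2)^{(k-3)/2}dt$ be the law of a coordinate on $\mathbf S^{k-1}$. Recall that $c_k$ is of order $\sqrt k$. Choose $W$ at random, and then two independent points of $\mathbf S_W$. The law of this pair is rotation invariant, and its inner product has law $\mu_{d-2m}$. So the pair has density $w(\langle x,x'\rangle)$ on $\mathbf S\times\mathbf S$, where $w=d\mu_{d-2m}/d\mu_d$. Since $d-4m\ge d/2$,
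$$\int w^2d\mu_d=\frac{c_{d-2m}^2}{c_d\,c_{d-4m}}\le C .$$
It follows that
$$\mathbf E\|S_W\|_{op}^4\le\mathbf E\operatorname{Tr}\big((S_WS_W^*)^2\big)=\iint_{\mathbf S\times\mathbf S} w\,\varphi\le CN^{-1/2}.$$
Together with (2) and (3), this proves the lemma. □

We now prove the theorem. By (1), removing from $G$ its components of degree $<n$ leaves a network $G_1$ of width $r$. We claim that
$$\|G_1^\Gamma\|_{4/3}\le\theta\|G_1\|_2,\qquad\text{where }\theta=C^nr^{1/4}N^{-1/16}.\tag{4}$$
By truncation, we may assume in proving (4) that $G_1$ has finitely many nonzero components. Then Lemma 1.8 applies to
$$H=\sum_{l\ge n}\lambda_l^{n/2}\delta_l^{-1}P_lG_1 .$$
Proposition 1.7(b) gives $\|DH^\Gamma\|_2\le\|DH\|_2\le(2e)^{n/2}\|G_1\|_2$. By Hölder's inequality,
$$\|DH^\Gamma\|_{4/3}\le\|DH^\Gamma\|_1^{1/2}\|DH^\Gamma\|_2^{1/2}\le C^nr^{1/4}N^{-1/16}\|G_1\|_2 .$$

Let $\Phi$ be a polynomial in $x$ with coefficients in $L_\infty(Y)$, and put $f=\sum_{l\ge1}\lambda_l^{-n/2}P_l\Phi$. By Proposition 1.7,
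$$\langle G_1^\Gamma,\Phi\rangle=\langle DH^\Gamma,Df\rangle\quad\text{and}\quad\|Df\|_4\le C^n\|\Phi-P_0\Phi\|_4\le2C^n\|\Phi\|_4 .$$
Such $\Phi$ are dense in $L_4$, so (4) follows.

Since $F$ is invariant, $\langle F,G_1\rangle=\langle F,G_1^\Gamma\rangle$. Projecting $F-G$ on the degrees $\ge n$, we obtain
$$\|F-G\|_2^2\ge A_n(F)^2-2\theta\|F\|_4\|G_1\|_2+\|G_1\|_2^2\ge A_n(F)^2-\theta^2\|F\|_4^2 .$$
Finally $N\ge(Q/n)^{cn}$, so $\theta^2\le\sqrt r\,(Cn/Q)^{cn}$ after a change of constants. □

### 1.4. Proofs of Corollary 1.3 and Proposition 1.4

Here and in Section 2 we use the Paley–Zygmund inequality: a nonzero random variable $Z\ge0$ satisfies
$$\mathbf P\big(Z\ge\tfrac12\mathbf EZ\big)\ge\frac{(\mathbf EZ)^2}{4\,\mathbf EZ^2}.$$
Let $L_{ij}=x_i\partial_j-x_j\partial_i$. These operators commute with $\Delta$, and the spherical gradient satisfies $|\nabla f|^2=\sum_{i<j}|L_{ij}f|^2$.

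*Proof of Corollary 1.3.* Let $Z$ take the value $\lambda_l$ with probability $\|P_lF\|_2^2$. Then
$$\mathbf EZ=4Q\|\nabla p\|_2^2\ge4Q(d-1),\qquad\mathbf EZ^2=16Q^2\|\nabla p\|_4^4+4Q\|\Delta p\|_2^2 .$$
By [2], polynomials of degree $\le k$ on a sphere satisfy $\|f\|_4\le3^{k/2}\|f\|_2$. Applied to each $L_{ij}p$, this gives $\|\nabla p\|_4^2\le3^k\|\nabla p\|_2^2$. Also $\|\Delta p\|_2^2\le\lambda_k\|\nabla p\|_2^2$ and $\lambda_k\le k^2(d-1)$. Therefore $\mathbf EZ^2\le2\cdot9^k(\mathbf EZ)^2$.

For $l<Q$ we have $\lambda_l<2Q(d-1)$, because $Q\le d$. The Paley–Zygmund inequality thus gives $A_Q(F)^2\ge9^{-k}/8$. The lower bound follows from Theorem 1.1 with $n=\lfloor Q/(eC)\rfloor$. If this integer is $0$, then $Q$ is bounded and the claim is trivial.

For the upper bound, the polynomials of degree $\le k$ on $\mathbf S$ form a rotation invariant space of dimension $\le(d+1)^k$. So $|p|\le(d+1)^{k/2}$ on $\mathbf S$, and the harmonic extension of $p$ obeys the same bound on the ball. Restricting it to $k$ coordinates at a time shows that its coefficients are $O_k(d^{k/2})$. By polarization, each monomial is a combination of at most $2^k$ powers of linear forms, with coefficients $O_k(1)$. Piecewise linear interpolation of these powers gives the first hidden layer, and interpolation of the cosine or sine gives the second, as in [5]. □

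*Proof of Proposition 1.4.* Let $U$ be a nontrivial unitary representation of dimension $Q$ of the universal cover of $\Gamma$. It is irreducible, so the centre acts by scalars. Hence $\Gamma$ acts by conjugation on the space $V$ of traceless hermitian operators on $U$. By Schur's lemma, it has no nonzero fixed vector.

For $v\in U$ put $a(v)=(1-1/Q)^{-1/2}\big(vv^*-|v|^2\,\mathrm{Id}/Q\big)$. Fix a unit vector $v_0$ and let $T=\int(g\,a(v_0))^{\otimes n}dg$. This tensor is invariant. It is nonzero because $\langle T,a(v_0)^{\otimes n}\rangle>0$ for even $n$.

The map $v\mapsto a(v)^{\otimes n}$ is a polynomial of bidegree $(n,n)$ in $(v,\bar v)$, so its values span a space of dimension at most $\binom{Q+n-1}{n}^2$. Thus $T$ is a combination of at most that many tensors $a_j^{\otimes n}$ with $a_j\in\mathbf S$. The isometry of §1.2 turns $T$ into the required network. □

## 2. Background on compact Lie groups

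### 2.1. Generalities

The facts on root systems and highest weights used below can be found in [4]. Let $(\mathsf X_a)$ be a basis of the Lie algebra, orthonormal for minus the Killing form. In a unitary representation $\pi$, the operators $J_a=i\,d\pi(\mathsf X_a)$ are hermitian. If $\pi$ is irreducible, the Casimir operator $\sum_aJ_a^2$ is a scalar $\operatorname{cas}(\pi)$.

If $\pi$ is irreducible and nontrivial, then
$$\operatorname{cas}(\pi)\ge1/4.\tag{5}$$
Indeed, the structure constants satisfy $\sum_{a,b}f_{abe}f_{abe'}=\delta_{ee'}$. So for a unit vector $v$,
$$0<\operatorname{cas}(\pi)=\sum_{a,b}\|[J_a,J_b]v\|^2\le4\sum_{a,b}\|J_aJ_bv\|^2=4\operatorname{cas}(\pi)^2.$$

Quasirandomness enters through the next lemma. Related bounds, in terms of the polynomial degree of a representation, play a central role in the work of Ellis, Kindler, Lifshitz and Minzer [8]. Put
$$\psi(u,v)=u\log(1+v/u)+v\log(1+u/v).$$
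This function is symmetric, homogeneous of degree one, and increasing and concave in each variable. It satisfies $\psi(u,v)\le v+v\log(1+u/v)$, and $\log\binom{u+v}{u}\le\psi(u,v)$ for integers $u,v$.

**Lemma 2.1.** *Every irreducible representation $\pi$ of $\Gamma$ satisfies $\log\dim\pi\ge c\,\psi(\operatorname{cas}(\pi),Q)$.*

*Proof.* Both $\log\dim$ and $\operatorname{cas}$ are additive over the simple factors of the Lie algebra, and $\psi(\cdot,Q)$ is subadditive. By the classification, a simple factor of rank $\ell$ has a nontrivial representation of dimension $\le31\ell$, so $Q\le31\ell$. We may therefore assume that the Lie algebra is simple of rank $\ell$, and replace $Q$ by $\ell$.

Let $\alpha_i$ be the simple roots, $\omega_i$ the fundamental weights, and $\rho=\sum\omega_i$. If $\pi$ has highest weight $\nu\neq0$, then $\log\dim\pi$ and $\operatorname{cas}(\pi)$ are respectively
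$$\mathcal L(\nu)=\sum_{\alpha>0}\log\Big(1+\frac{\langle\nu,\alpha\rangle}{\langle\rho,\alpha\rangle}\Big),\qquad\mathcal C(\nu)=\langle\nu,\nu+2\rho\rangle=2\sum_{\alpha>0}\langle\nu,\alpha\rangle\langle\nu+2\rho,\alpha\rangle .$$
On the real dominant cone, $\mathcal L$ is concave, $\mathcal C$ is convex, and both increase strictly with each coordinate of $\nu$.

*Step 1. Reduction to $\nu=t\omega_i$ with $t\ge1$ real.* Write $\nu=\sum k_i\omega_i$, keeping only the indices with $k_i\ge1$. Define $t_i\ge k_i$ by $\mathcal L(t_i\omega_i)=\mathcal L(\nu)$, and let $\sigma=\sum k_i/t_i$. Then $\nu/\sigma$ is a convex combination of the $t_i\omega_i$. So $\mathcal L(\nu/\sigma)\ge\mathcal L(\nu)$, which forces $\sigma\le1$. Hence $\mathcal C(\nu)\le\mathcal C(\nu/\sigma)\le\max_i\mathcal C(t_i\omega_i)$, and it suffices to treat the $t_i\omega_i$.

*Step 2. General estimates.* Let $\nu=t\omega_i$. Let $\mathcal R$ be the set of positive roots in which $\alpha_i$ occurs, and write $|\mathcal R|=q\ell$. The simple roots in a connected part of the Dynkin diagram add up to a root, so $q\ge1$.

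For the Killing form, all roots have squared length of order $1/\ell$. The coefficients of a root on the simple roots are at most $6$. Hence $\langle\rho,\alpha\rangle$ is of order $\operatorname{ht}(\alpha)/\ell\le6$, where $\operatorname{ht}$ denotes the height. Similarly, $\langle\omega_i,\alpha\rangle$ is of order $1/\ell$ for $\alpha\in\mathcal R$, and it vanishes for the other positive roots. This gives
$$\mathcal C(\nu)\le Cqt\Big(1+\frac t\ell\Big),\qquad\mathcal L(\nu)\ge c\sum_{\alpha\in\mathcal R}\log\Big(1+\frac t{\operatorname{ht}\alpha}\Big)\ge c\,q\ell\log\Big(1+\frac t\ell\Big).\tag{6}$$

*Step 3. The case $qt\ge\ell/100$.* Let $u=qt(1+t/\ell)$. Then $u\ge\ell/100$ and $1+u/\ell\le(1+t/\ell)^{q+1}$. By (6),
$$\psi(\mathcal C(\nu),\ell)\le C\psi(u,\ell)\le C\ell\log(1+u/\ell)\le C\mathcal L(\nu).$$

*Step 4. The case $qt<\ell/100$.* Now $\ell>100$, so the type is classical. Use the standard numbering, and assume by symmetry that $i\le(\ell+1)/2$ in type $A$. The cardinality of $\mathcal R$ is

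- $i(\ell+1-i)$ in type $A$;
- $i(4\ell-3i+1)/2$ in types $B$ and $C$;
- $i(4\ell-3i-1)/2$ in type $D$ for $i\le\ell-2$, and $\ell(\ell-1)/2$ for the last two nodes.

In all cases $i/3\le q\le2i$. So $it<3\ell/100$ and $\mathcal C(\nu)\le Cit$. For each integer $h$ with $i\le h\le\ell/2$, the set $\mathcal R$ contains the $i$ roots $\alpha_j+\dots+\alpha_{j+h-1}$, $1\le j\le i$, which have height $h$. By (6),
$$\mathcal L(\nu)\ge c\sum_{it\le h\le\ell/2}\frac{it}h\ge c\,it\log\frac\ell{it}\ge c\,\psi(it,\ell)\ge c\,\psi(\mathcal C(\nu),\ell).\qquad\square$$

### 2.2. Proof of Proposition 1.5

Let $J_a^{(i)}$ denote $J_a$ acting on the $i$-th factor of $V_{\mathbf C}^{\otimes n}$, and put $\Omega_{ij}=\sum_aJ_a^{(i)}J_a^{(j)}$. The Casimir operator of $\pi_I$ is $\Omega_I=\sum_{i,j\in I}\Omega_{ij}$. We write $\Omega$ for $\Omega_{\{1,\dots,n\}}$.

By Lemma 2.1, an irreducible representation with $\operatorname{cas}\ge n/32$ has dimension at least $\binom{Q+n}{n}^c$ for some absolute $c>0$. We take this $c$ in the definition of $N$. Then $E_I$ dominates the spectral projection $E'_I$ of $\Omega_I$ for the interval $[n/32,\infty)$, and it suffices to prove the inequality for the $E'_I$.

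Every $\Omega_{ij}$ commutes with $\Omega_{11},\dots,\Omega_{nn}$. It also commutes with the diagonal action, and hence with $\Omega$. So we may work on a joint eigenspace, on which $\Omega_{ii}=u_i$ and $\Omega=u\ge0$. Put $s=\sum u_i$. Since $V$ has no fixed vector, (5) gives $s\ge n/4$.

Let $B_i=\sum_j\Omega_{ij}=\sum_aJ_a^{(i)}\big(\sum_jJ_a^{(j)}\big)$. On our eigenspace, the Cauchy–Schwarz inequality gives
$$\|\Omega_{ij}\|_{op}^2\le u_iu_j,\qquad\|B_i\|_{op}^2\le u_iu .$$
Choose $I$ uniformly at random, and let $\varepsilon_i=1$ for $i\in I$ and $\varepsilon_i=-1$ otherwise. Then
$$4\Omega_I=\sum_{i,j}(1+\varepsilon_i)(1+\varepsilon_j)\Omega_{ij}=(u+s)+2\sum_i\varepsilon_iB_i+2\sum_{i<j}\varepsilon_i\varepsilon_j\Omega_{ij}.$$

Let $T$ be a unit vector in the eigenspace. Given $I$, draw $Z$ from the spectral measure of $4\Omega_I$ at $T$. Then $Z\ge0$ and $\mathbf EZ=u+s$. By orthogonality of the products of signs,
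$$\mathbf EZ^2=\mathbf E\|4\Omega_IT\|^2\le(u+s)^2+4us+2s^2\le3(u+s)^2 .$$
The Paley–Zygmund inequality now gives
$$2^{-n}\sum_I\langle E_I'T,T\rangle=\mathbf P(Z\ge n/8)\ge\mathbf P\big(Z\ge\tfrac12(u+s)\big)\ge\frac1{12}.\qquad\square$$

## 3. Background on spherical analysis

### 3.1. Riesz transforms

We use a theorem of Bakry [1]: on a complete Riemannian manifold with nonnegative Ricci curvature, $\|\nabla f\|_4\le C\|\Delta^{1/2}f\|_4$, with a constant independent of the manifold and of its dimension.

This extends to finite families $(f_k)$ of real functions, with euclidean norms on both sides. Indeed, apply it to $\sum\gamma_kf_k$, where the $\gamma_k$ are independent standard Gaussian variables, and average the fourth powers. This gives
$$\Big\|\big(\textstyle\sum_k|\nabla f_k|^2\big)^{1/2}\Big\|_4\le3^{1/4}C\,\Big\|\big(\textstyle\sum_k|\Delta^{1/2}f_k|^2\big)^{1/2}\Big\|_4 .$$
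Complex functions are covered by taking real and imaginary parts.

Let $L^nf(x)\in(\Lambda^2V_{\mathbf C})^{\otimes n}$ be the array of all the numbers $L_{i_1j_1}\cdots L_{i_nj_n}f(x)$ with $i_1<j_1,\dots,i_n<j_n$. Since the $L_{ij}$ commute with $\Delta$, applying the last inequality $n$ times yields
$$\|L^nf\|_4\le C^n\|\Delta^{n/2}f\|_4.\tag{7}$$

### 3.2. Proof of Proposition 1.7

Write $z\cdot z'$ for the bilinear extension of the scalar product to $V_{\mathbf C}$. By irreducibility, $\mathcal T_x$ is spanned by the tensors $\zeta^{\otimes n}$ with $\zeta\cdot x=\zeta\cdot\zeta=0$.

For such a $\zeta$, the combination of the $L_{ij}$ corresponding to $x\wedge\zeta$ is the vector field $z\mapsto(x\cdot z)\zeta-(\zeta\cdot z)x$. On the line $z=x+t\zeta$ this field is constant, equal to $\zeta$. Therefore
$$L^nf(x)\cdot(x\wedge\zeta)^{\otimes n}=\frac{d^n}{dt^n}\Big|_{t=0}f(x+t\zeta)=Df(x)\cdot\zeta^{\otimes n}.$$
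The map $v\mapsto x\wedge v$ is an isometry from $x^\perp$ into $\Lambda^2V$, and through it $Df(x)$ is an orthogonal projection of $L^nf(x)$. So $Df$ depends only on the restriction of $f$ to $\mathbf S$, and $|Df|\le|L^nf|$. With (7), this proves (a).

The form $\langle Df,Df'\rangle$ is rotation invariant. By Schur's lemma it has the shape stated in (b), and $\delta_l=\|Df\|_2^2$ for $f=h_l(\langle\cdot,a\rangle)$. To estimate this norm, write $a=tx+\sqrt{1-t^2}\,v$ with $v$ a unit vector in $x^\perp$. Choose a unit vector $v'$ orthogonal to $x$ and $v$. Testing $Df(x)$ against $\zeta^{\otimes n}$, for $\zeta=(v+iv')/\sqrt2$, gives
$$|Df(x)|^2\ge2^{-n}(1-t^2)^n\,h_l^{(n)}(t)^2 .$$

The derivative $h_l^{(j)}$ is a Gegenbauer polynomial of degree $l-j$ for the dimension $d+2j$. Its differential equation and an integration by parts give
$$\int(h_l^{(j+1)})^2(1-t^2)^{j+1}d\mu_d=(l-j)(l+j+d-2)\int(h_l^{(j)})^2(1-t^2)^jd\mu_d .$$
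For $l\ge n$ we conclude that
$$\delta_l\ge2^{-n}\prod_{j=0}^{n-1}(l-j)(l+j+d-2)\ge2^{-n}\lambda_l^n\prod_{j=0}^{n-1}\Big(1-\frac jn\Big)\ge(2e)^{-n}\lambda_l^n.\qquad\square$$
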